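# Correlated Waterfall Bandits: Learning to Sell Ads without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *waterfall*, a publisher offers an impression to $K$ ad networks one at a time, each at its own price, until one accepts. Existing algorithms for learning the optimal waterfall assume that the networks value the impression independently, although all of them look at the same user. We remove this assumption and show that the minimax $n$-step regret has two phase transitions. It is $n^{3/4+o(1)}$ when $1\ll K\ll\log n$, it is $n^{1-o(1)}$ when $K\gg\log n$, and it is $o(n)$ if and only if $K=n^{o(1)}$. Under independence, it is $n^{2/3+o(1)}$ for all $K=n^{o(1)}$. Our lower bounds hold for valuations drawn from a fixed joint distribution. Our upper bounds hold even for adversarial valuations, and compete with the optimal waterfall without any approximation factor.

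## 1 Introduction

When a user opens a webpage, a publisher who runs a waterfall calls ad networks in a chosen order and quotes a price to each. The first network to accept gets the impression, and the publisher learns nothing about the networks after it. Kveton et al. [1] modeled the design of a waterfall as an online learning problem. Their algorithm estimates one acceptance probability for each network and price. This suffices because they take the valuations to be independent.

There are at least three reasons to doubt independence.

- The networks evaluate the same user on the same page.
- One advertiser may buy through several networks, whose valuations then move together.
- Networks specialize, so a user who is valuable to one group of them may be worthless to another.

In this paper, we ask when the optimal waterfall can still be learned, and at what cost. The baseline is the independent case, where the minimax regret over continuous prices is $n^{2/3+o(1)}$ for all $K=n^{o(1)}$ [2, 3]. We make the following contributions.

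- **With few networks, correlation raises the exponent to $3/4$.** We prove a lower bound of $n^{3/4-O(K^{-1/3})}$ for fixed $K$, and an upper bound of $n^{3/4+o(1)}$ for all $K=o(\log n)$.
- **Beyond $\log n$ networks, the exponent is $1$.** This holds even with two prices. In particular, no bound of the form $\mathrm{poly}(K)\,n^{1-c}$ with $c>0$ is possible.
- **Every fixed accuracy is still attainable in polynomially many steps.** The regret per step falls below $\varepsilon$ after $(K/\varepsilon)^{\tilde O(1/\varepsilon)}$ steps. Together with the lower bound, this shows that the regret is sublinear exactly when $K=n^{o(1)}$.

These results concern information. Our algorithms do not run in polynomial time.

## 2 Selling in a Correlated Waterfall

Let $v\in[0,1]^K$ be the valuations of the networks. An *action* $A$ consists of an order of $[K]$ and prices $p\in[0,1]^K$. Network $a$ accepts if $p_a\le v_a$. The *feedback* is the identity of the first network that accepts, or $\infty$ if there is none. The *revenue* $f(A,v)$ is the price of that network, or zero.

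For a distribution $\mu$ of $v$, we write $f(A,\mu)$ for the expected revenue and $\mu^A$ for the law of the feedback. Both are linear in $\mu$, and we use the same notation for signed measures.

For given prices, the descending order is optimal for every $v$. It earns
$$r(p,v)=\max_a\ p_a\mathbb 1\{p_a\le v_a\}.$$
Our algorithms use a grid $Q=\{1/M,2/M,\dots,1\}$. Rounding prices down to $Q$, and raising those below $1/M$ to $1/M$, lowers $r$ by at most $1/M$. Once the prices are in $Q$, we may round the valuations down to $V=(\{0\}\cup Q)^K$ without changing any response. For $p\in Q^K$,
$$r(p,v)=1-\frac1M\sum_{z\in Q}\mathbb 1\{\text{no } a \text{ satisfies } z\le p_a\le v_a\}.\tag{1}$$

### 2.1 Box Queries

A *box* is a subset of $V$ defined by upper constraints $v_a<y$ and lower constraints $v_a\ge y$, with thresholds in $Q$.

If a box has only upper constraints, one waterfall reveals whether $v$ lies in it. We call the constrained networks first, at their thresholds, and see whether all of them reject.

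If a box has lower constraints on $j$ networks, we expand each as $1-\mathbb 1\{v_a<y\}$ and query one of the $2^j$ resulting terms at random. Thus *one step gives an unbiased estimate of the mass of the box, bounded in absolute value by $2^j$.*

## 3 Correlated Waterfall Bandit

At each time $t\in[n]$, the publisher chooses an action $A_t$, earns $f(A_t,v_t)$, and observes only the feedback. The horizon is known. We consider two models.

In the *stochastic* model, the vectors $v_t$ are drawn i.i.d. from an arbitrary unknown distribution $\mu$ on $[0,1]^K$. The regret is
$$n\sup_A f(A,\mu)-\mathbb E\sum_{t=1}^n f(A_t,v_t).$$
In the *adversarial* model, $v_1,\dots,v_n$ is an arbitrary sequence fixed in advance, and the first term is replaced by $\sup_A\sum_t f(A,v_t)$.

We denote the two minimax regrets by $R_{\rm sto}(K,n)\le R_{\rm adv}(K,n)$. Both are nondecreasing in $K$, because we can add networks with valuation zero. Neither has a scaling factor, so $\gamma=1$ in the notation of [1].

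**Naive Solutions.** Treating each $p\in Q^K$ as an arm gives the regret exponent $(K+1)/(K+2)$. Estimating the acceptance probabilities of individual networks is not enough, since they no longer determine the revenue.

The revenue is a monotone submodular function of the set of network–price pairs, so one can compete with a $1-1/e$ fraction of the optimum [5]. However, for general submodular functions, any better fraction requires exponentially many value queries [6].

## 4 Algorithms

Both of our algorithms estimate a surrogate for the revenue. For $\varepsilon\in[1/M,1]$, an *$(\varepsilon,N)$-scheme* is a function $u:Q^K\times V\to[0,1]$ with two properties.

1. For every $p\in Q^K$, there is a random $\tilde p\in Q^K$ such that $r(p,v)\le u(p,v)\le\mathbb E\,r(\tilde p,v)+\varepsilon$ for all $v\in V$.
2. Some procedure runs $N$ waterfalls with prices in $Q$, on i.i.d. draws from an unknown $\mu$. With probability at least $3/4$, it estimates $u(p,\mu)=\mathbb E_\mu u(p,v)$ to within $\varepsilon$ for all $p$ at once.

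In the stochastic model, the publisher can repeat the procedure $O(\log n)$ times, take medians, and then play $\tilde p$ for the best estimated $p$. The next lemma, proved in Appendix A, shows that a scheme also suffices against an adversary.

**Lemma 1.** *If an $(\varepsilon,N)$-scheme exists, then $R_{\rm adv}(K,n)\le 9\varepsilon n+12NK\log M$.*

### 4.1 MedianSplit

Our first scheme is for few networks. It uses $u=r$ and $M=2^L$. Let $m_j=2^{-j}+2/M$.

The procedure builds a tree whose nodes are triples $(X,a,j)$, where $X$ is a box. The root is $(V,1,0)$. Every estimate $\hat\mu$ below is an average of box queries and has accuracy $1/M$.

- If $j=L$, the node is a leaf with value $0$.
- If $a=K+1$, the node is a leaf with value $\hat\mu(X)$.
- Otherwise, binary search finds $c\in\{0\}\cup Q$ that satisfies both of the following:
  - $c=0$ or $\hat\mu(X\cap\{v_a<c\})\le m_j/2$;
  - $c=1$ or $\hat\mu(X\cap\{v_a\le c\})>m_j/2$.

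  The node then gets three children:
$$(X\cap\{v_a<c\},a,j+1),\quad(X\cap\{v_a>c\},a,j+1),\quad(X\cap\{v_a\le c\},a+1,j).$$

To estimate $\mu(v_a<y_a\ \forall a)$ for $y\in(Q\cup\{\infty\})^K$, start at the root. Follow the first child if $y_a\le c$, and follow both of the other children if $y_a>c$. Add up the values of the leaves reached. By (1), these estimates give an estimate of $r(p,\mu)$ for every $p$.

### 4.2 SmoothedMoments

Our second scheme is for many networks. Suppose that a small fraction of the networks get random prices. This costs little, and any impression that many networks want then sells at a good price. Only impressions that few networks want remain to be studied, and low-order moments describe those well.

For $M\ge2$, let
$$k=\lceil M^2\log M\rceil,\qquad d=\lceil 8\sqrt k\log(2M)\rceil,\qquad\lambda=e^{-1/(16k)},$$
and define the cutoff $W(m)=\Pr(\mathrm{Binomial}(2d,\lambda^m)\ge d)$. For $z\in Q$, let
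$$m_z=|\{a:v_a\ge z\}|,\qquad s_z=|\{a:z\le p_a\le v_a\}|\le m_z.$$
The surrogate is
$$u(p,v)=1-\frac1M\sum_{z\in Q}W(m_z)\,\mathbb 1\{s_z=0\}.\tag{2}$$
We obtain $\tilde p$ by replacing each price, independently with probability $1/M$, by a uniform element of $Q$. The procedure estimates the moments
$$\mathbb E_\mu\Big[\lambda^{im_z}\prod_{a\in J}\mathbb 1\{v_a\ge p_a\}\Big]\tag{3}$$
for all $z\in Q$, all integers $0\le i\le2d$, all $J\subseteq[K]$ with $|J|\le d$, and all grid prices $p_a\ge z$ for $a\in J$. Appendix C shows how to recover $u(p,\mu)$ from them.

## 5 Analysis

Our main result is the following theorem.

**Theorem 1.** *Let $R$ be either $R_{\rm sto}$ or $R_{\rm adv}$, let $K=K(n)$, and let $n\to\infty$.*

*(a) If $K\to\infty$ and $K=o(\log n)$, then $R(K,n)=n^{3/4+o(1)}$.*

*(b) If $K/\log n\to\infty$, then $R(K,n)=n^{1-o(1)}$.*

*(c) $R(K,n)=o(n)$ if and only if $K=n^{o(1)}$.*

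It follows from four bounds. In the first two, $C$ is an absolute constant.

**Theorem 2.** *For $n\ge2$ and $L=\lceil\frac14\log_2n\rceil$,*
$$R_{\rm adv}(K,n)\le C\,4^K(K+L)^4\binom{K+L}{K}\,n^{3/4}.$$

**Theorem 3.** *For every integer $M\ge2$,*
$$R_{\rm adv}(K,n)\le 18n/M+(KM)^{CM\log^{3/2}M}.$$

These come from applying Lemma 1 to MedianSplit and SmoothedMoments. The proofs are in Appendices B and C.

**Theorem 4.** *For every integer $d\ge2$, there are $c_d>0$ and $n_d$ such that for all $K\ge(d+2)^3$ and $n\ge n_d$,*
$$R_{\rm sto}(K,n)\ge c_d\,n^{(3d+2)/(4d+5)}.$$

*Proof sketch.* The full proof is in Appendix D. We use correlation to make the optimal waterfalls form a code, and then add a bonus $\varepsilon$ to one of them. No other optimal waterfall sees any change in its feedback, and there are too many to try. A suboptimal waterfall can test many candidates at once. However, it tests only about an $\varepsilon$ fraction of them, and each test takes about $\varepsilon^{-2}$ steps. So the publisher either spends about $\varepsilon^{-3}$ costly steps or loses $\varepsilon n$. ∎

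**Theorem 5.** *If $n\ge2$ and $100\log n\le K\le n$, then*
$$R_{\rm sto}(K,n)\ge\tfrac18\,n^{1-10/\log(K/\log n)}.$$
*The hard instances have valuations in $\{0,\frac12,1\}$ and optimal prices in $\{\frac12,1\}$.*

*Proof sketch.* The full proof is in Appendix E. Assigning one of two prices to each network amounts to two-coloring a hypergraph, whose edges are the sets of interested networks. We plant a good coloring by a parity condition. A waterfall stops at the first acceptance, so it reveals almost nothing about that parity. ∎

*Proof of Theorem 1.* If $K=o(\log n)$, then $\binom{K+L}{K}\le(e+eL/K)^K=n^{o(1)}$. So Theorem 2 gives the upper bound in (a). If also $K\to\infty$, then Theorem 4 eventually applies for every fixed $d$, which gives the lower bound.

Part (b) is Theorem 5, applied to $\min\{K,n\}$ networks.

If $K=n^{o(1)}$, then Theorem 3 gives $\limsup R/n\le18/M$ for every $M$. Otherwise $K\ge n^\alpha$ infinitely often, for some $\alpha\in(0,1)$. Theorem 5 then gives $R\ge\frac18e^{-20/\alpha}n$ infinitely often. This proves (c). ∎

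Theorem 5 applies directly to the finite-price model of [1]. With two prices, the regret there is $O(K\sqrt{n\log n})$ under independence. Without independence, it is linear at every horizon polynomial in $K$. More precisely, if $n=K^D$ for a fixed $D\ge2$ and $K$ is large, the minimax regret per step lies between $e^{-O(D)}$ and $O(D^{-1}\log^{3/2}D)$.

These losses are caused by the feedback. If the publisher saw $v_t$, exponential weights on $Q^K$ would have regret $O(\sqrt{Kn\log n})$.

## 6 Related Work

Waterfall bandits were introduced in [1]. For independent valuations, the binary-feedback bound of Agarwal et al. [2] on a grid of $n^{1/3}$ prices gives regret $\tilde O(Kn^{2/3})$. The exponent $2/3$ is necessary even for one buyer [3]. Singla and Wang [4] study a fixed order of buyers, and show that adversarial valuations force linear regret with two buyers. Our publisher escapes this because she can sort the networks by price.

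Correlated valuations with a known distribution are studied in [7]. Maximizing $r(p,\mu)$ offline is the max-buying pricing problem, which is NP-hard to approximate within some constant [8].

The closest learning results concern bilateral trade. Castiglioni et al. [9] estimate a distribution function in fixed dimension from $\tilde O(\varepsilon^{-3})$ one-bit queries. By (1), this already yields $\tilde O(n^{3/4})$ stochastic regret for fixed $K$. Theorem 2 extends that rate to adversaries and to all $K=o(\log n)$, using Bentley's median splits [10]. Brüstle et al. [11] improve the exponent for bilateral trade to $2/3$ by querying only near-optimal prices. Theorem 4 shows that no exponent below $3/4$ is possible for waterfalls of arbitrary fixed length.

Lemma 1 follows the information-theoretic method of [12, 13], and a similar passage from sampling to adversarial regret appears in [11]. Theorem 3 uses the Chebyshev approximation of OR [14]. Its separate treatment of large and small sets resembles [15]. Theorem 5 adapts the planted constraint satisfaction lower bounds of Feldman, Perkins and Vempala [16].

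## 7 Conclusions

Independence changes both the rate at which a waterfall can be learned and the number of networks that can be handled. Without it, the regret exponent is $3/4$ for $1\ll K\ll\log n$ and $1$ for $K\gg\log n$. Learning is possible exactly when $K=n^{o(1)}$.

Three quantitative questions remain open. We do not know the exact exponent for a fixed $K\ge2$, or in the window $K=\Theta(\log n)$. We also do not know whether the regret per step at horizon $K^D$ decays polynomially or exponentially in $D$.

## Appendix A: Proof of Lemma 1

At a cost of $n/M\le\varepsilon n$, restrict the prices to $Q$ and the valuations to $V$. The game is now finite. By the minimax theorem, it suffices to bound the expected regret under every known prior on $V^n$.

Let $p^*\in Q^K$ be optimal in hindsight. Fix a time $t$ and condition on the past. Let $\mu$ be the law of $v_t$, and let $\mu_p$ be its law given also that $p^*=p$. Let $\pi$ be the law of the action at a uniformly random step of the estimation procedure, when it is simulated on $\mu$.

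With probability $\varepsilon$, the publisher plays $A\sim\pi$. Otherwise she plays $\tilde p$ in descending order, for a maximizer $p$ of $u(\cdot,\mu)$. She earns at least $\max_pu(p,\mu)-2\varepsilon$. Hence her regret at this step is at most $2\varepsilon+\mathbb E\,G(p^*)$, where
$$G(p)=u(p,\mu_p)-u(p,\mu).$$

Suppose that $G(p)\ge6\varepsilon$. Put $\eta=3\varepsilon/G(p)\le\frac12$ and $\mu'=(1-\eta)\mu+\eta\mu_p$. Then $u(p,\mu')=u(p,\mu)+3\varepsilon$. So the transcripts of the procedure under $\mu$ and $\mu'$ are at total variation distance at least $\frac12$. Pinsker's inequality and the chain rule give
$$\tfrac12\le N\,\mathbb E_{A\sim\pi}\mathrm{KL}(\mu^A\,\|\,\mu'^A).$$
For any distributions $P,P'$, convexity and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P\,\|\,(1-\eta)P+\eta P')\le2\eta\,\mathrm{KL}\Big(P\,\Big\|\,\frac{P+P'}2\Big)\le2\eta\sum\big(\sqrt P-\sqrt{P'}\big)^2\le2\eta\,\mathrm{KL}(P'\|P).$$
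Combining the two displays, we get for every $p$ that
$$G(p)\le6\varepsilon+12N\varepsilon\,\mathbb E_{A\sim\pi}\mathrm{KL}(\mu_p^A\,\|\,\mu^A).$$

Let $I_t$ be the conditional mutual information between $p^*$ and the action and feedback at time $t$. Then $I_t\ge\varepsilon\,\mathbb E_{p^*}\mathbb E_{A\sim\pi}\mathrm{KL}(\mu_{p^*}^A\|\mu^A)$. So the regret at time $t$ is at most $8\varepsilon+12NI_t$. Finally, $\sum_t\mathbb EI_t$ is at most the entropy of $p^*$, which is at most $K\log M$. ∎

## Appendix B: Proof of Theorem 2

Let $\Lambda=\binom{K+L}{K}$. Each edge of the tree increases either $j$ or $a$. A path ends after $L$ edges of the first kind or $K$ of the second. So there are $\Lambda$ possible sequences of edge kinds. Each sequence corresponds to at most $2^L=M$ leaves, and a given $y$ reaches at most one of them.

The tree therefore has at most $M\Lambda$ leaves, and fewer internal nodes. Each binary search uses at most $L+1$ estimates. It finds a valid $c$ whether or not the estimates are monotone. By Section 2.1 and Hoeffding's inequality, $O(4^KM^2(K+L))$ steps per estimate make all estimates accurate with probability at least $3/4$. Thus
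$$N=O\big(4^KM^3\Lambda L(K+L)\big).$$

Assume that all estimates are accurate. We claim that $\mu(X)\le m_j$ at every node $(X,a,j)$. This holds at the root and passes to third children. By the choice of $c$, each of the other two children has mass at most $m_j/2+1/M=m_{j+1}$.

Given $y$, associate with $(X,a,j)$ the quantity $\mu(X\cap\{v_{a'}<y_{a'}\ \forall a'\ge a\})$. At an internal node, it equals the sum of the quantities at the children that we follow. At a leaf, it differs from the stored value by at most $3/M$. So every estimate is within $\varepsilon=3\Lambda/M$ of the truth. By (1), the same holds for every $r(p,\mu)$.

If $\varepsilon\le1$, apply Lemma 1 and use $n^{1/4}\le M\le2n^{1/4}$. If $\varepsilon>1$, the regret is at most $n\le3\Lambda n^{3/4}$. ∎

## Appendix C: Proof of Theorem 3

We show that (2) is a $(2/M,(KM)^{O(d)})$-scheme. Since $d=O(M\log^{3/2}M)$, Lemma 1 then gives the theorem.

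Union bounds over sets of $d$ trials give
$$W(m)\le(4\lambda^m)^d\ \text{ for all } m,\qquad1-W(m)\le4^d16^{-d}\le1/M\ \text{ for } m\le k.\tag{4}$$

**Property 1.** We have $r\le u$ because $W\le1$. Let $\tilde s_z$ be the value of $s_z$ at $\tilde p$. By (1), it remains to show that
$$\Pr(\tilde s_z=0)\le W(m_z)\mathbb 1\{s_z=0\}+1/M.$$
There are three cases.

- If $s_z\ge1$, then $\tilde s_z=0$ requires a particular price to be replaced. This has probability $1/M$.
- If $m_z>k$, each of these $m_z$ networks independently gets price $z$ with probability at least $M^{-2}$. So $\Pr(\tilde s_z=0)\le e^{-k/M^2}\le1/M$.
- If $s_z=0$ and $m_z\le k$, the right side is at least $1$ by (4).

**Polynomial approximation.** Let $k'=64k$, let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$P(s)=\frac{T_d(1-2(s-1)/k')}{T_d(1+2/k')}.$$
The denominator is at least $\frac12(1+2/\sqrt{k'})^d\ge\frac12e^{d/\sqrt{k'}}\ge M$. Hence $P(0)=1$, and $|P(s)|\le1/M$ for $1\le s\le k'$.

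For $s>k'$, we have $|P(s)|\le(4s/k')^d/M$. If $m\ge s>k'$ and $\tau=m/k'$, then (4) gives
$$W(m)|P(s)|\le(16\tau e^{-4\tau})^d/M\le1/M.$$
So replacing $\mathbb 1\{s_z=0\}$ by $P(s_z)$ in (2) changes $u$ by at most $1/M$ everywhere.

**Property 2.** Write $W(m)=\sum_{i=0}^{2d}\omega_i\lambda^{im}$, where $\sum_i|\omega_i|\le9^d$. Write $P(s)=\sum_{j=0}^dc_j\binom sj$, where $c_j$ is the $j$-th forward difference of $P$ at $0$. Since $d\le k'$, we have $|c_j|\le2^j$. Moreover,
$$\binom{s_z}j=\sum_{|J|=j}\ \prod_{a\in J}\mathbb 1\{z\le p_a\le v_a\}.$$
Thus $\mathbb E_\mu[W(m_z)P(s_z)]$ is a known linear combination of the moments (3). The absolute values of its coefficients sum to at most $S=9^d(2K+1)^d$.

To estimate one moment, draw $J'\subseteq[K]\setminus J$ by including each network independently with probability $1-\lambda^i$. Consider the box
$$\{v_a\ge p_a\ \forall a\in J,\ \ v_a<z\ \forall a\in J'\}.$$
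A vector that satisfies the lower constraints lies in this box with probability $\lambda^{i(m_z-|J|)}$. So the moment equals $\lambda^{i|J|}$ times the expected mass of the box. By Section 2.1, it has a one-step unbiased estimate bounded by $2^d$.

There are at most $M(2d+1)(KM+1)^d$ moments. By Hoeffding's inequality, $(KM)^{O(d)}$ steps estimate all of them to within $1/(MS)$ with probability at least $3/4$. The total error in $u(p,\mu)$ is then at most $2/M$. ∎

## Appendix D: Proof of Theorem 4

Let $g=d^2+d$. It suffices to take $K=2d+2g+1+gd\le(d+2)^3$. In this appendix, $c$ and $C$ denote positive constants that depend only on $d$, and $n$ is large.

Let $b=\lceil n^{1/((d+1)(4d+5))}\rceil$, let $q$ be a prime in $[b^d,2b^d]$, and let $m=qb$. Then
$$n\le m^{4d+5}\le Cn,\qquad b^g\ge cm^d,\qquad q>g.\tag{5}$$

### D.1 A Flat Background

Network $a$ has a *menu* of prices $1-\frac a{2K}+\frac\ell{4Km}$, indexed by *levels* $\ell\in[m]$. Its valuation will always be a menu price or zero, and we call zero level $0$.

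Rounding a positive price up to the menu leaves the feedback unchanged and cannot lower the revenue. So we assume that every offered price is zero, on the menu, or above the menu. An action is *plain* if all its prices are on the menus and its order is $1,\dots,K$. A plain action calls the networks in descending order of price.

Let $\alpha=1/(8K)$. Let $\mu_0$ be the product distribution in which network $a$ accepts menu price $p$ with probability
$$\frac{\alpha}{p-(K-a)\alpha}.$$
By backward induction, networks $a,\dots,K$ earn $(K-a+1)\alpha$ at any menu prices. So every plain action earns $1/8$.

The acceptance probabilities lie in $[\alpha,1/(3K)]$ and decrease by at least $c/m$ per level. Hence a valuation vector with at most three nonzero levels has mass at least $cm^{-3}$. A vector with all levels in $\{0,m\}$ has mass at least $c$.

**Lemma 2.** *Let $\mu\ge\mu_0/2$ be a distribution on these valuation vectors.*

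*(a) Every action that is not plain earns at least $c$ less than some plain action.*

*(b) For every action, each feedback value that can occur has probability at least $c$.*

*Proof.* (a) Replace each off-menu price by level $m$, and sort. The resulting plain action earns at least as much on every valuation vector. If network $a$ had an off-menu price, the gain is at least $1/2$ when $a$ has level $m$ and all others have level $0$. Otherwise, two networks were out of order. The gain is then at least $1/(4K)$ when these two have level $m$ and all others have level $0$.

(b) If network $a$ can be the first to accept, then it is the first when it has level $m$ and all others have level $0$. If all networks can reject, then they do when all levels are $0$. ∎

The next lemma lets us prescribe the revenue. We write $\langle\ell\rangle$ for a unit mass at level $\ell$.

**Lemma 3.** *Let $H$ be a sum of at most $C$ functions of a plain action. Suppose that each is bounded in absolute value by $2$ and depends on at most three prices. Then there is a signed measure $\kappa$ of total mass zero such that $|\kappa|\le Cm^3\mu_0$ and $f(A,\kappa)=H(A)$ for all plain $A$.*

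*Proof.* For a nonempty set $S$ of at most three networks and $\ell\in[m]^S$, let
$$\kappa_{S,\ell}=\bigotimes_{a\in S}\big(\langle\ell_a-1\rangle-\langle\ell_a\rangle\big)\otimes\bigotimes_{a\notin S}\langle0\rangle.$$
Consider a plain action with price levels $\ell'$. Networks outside $S$ never accept. A sale to a member of $S$ other than the last has signed mass zero, because the factor of the last member has total mass zero. A sale to the last member has signed mass $-\mathbb 1\{\ell'_S=\ell\}$.

The price of that member is at least $1/2$. So each term of $H$ is the revenue of a combination of the $\kappa_{S,\ell}$, for one set $S$, with coefficients bounded by $4$. For fixed $S$, each valuation vector occurs in at most eight of these measures. Each such vector has at most three nonzero levels. ∎

### D.2 The Null Instance

A *gate* of range $N$ is a pair of consecutive networks.

- Offering it the *symbol* $x\in[N]$ means using price levels $x$ and $N+1-x$.
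- Its *state* $[l,r]$, for $1\le l\le N+1$ and $0\le r\le N$, means valuation levels $l-1$ and $N-r$.

The first network rejects if and only if $l\le x$, and the second if and only if $x\le r$. So the impression *passes* the gate exactly when $l\le x\le r$. A state is an ordered pair, so different empty intervals are different states. Adding a common *offset* to all four levels changes no response.

In order, the networks form $d$ *outer* gates of range $q$, then $g$ *inner* gates of range $b$, then one *prize* network, and then $gd$ *auxiliary* networks.

Identify $[q]$ with the field $\mathbb F_q$. For $y\in[q]^d$, $i\in[g]$ and $j\in[d]$, define in this field
$$s_{ij}(y)=\sum_{h\le j}y_h\,i^{h-1},\qquad k_i(y)=s_{id}(y).$$
The map $y\mapsto k(y)$ is a Reed–Solomon code. For uniform $y$, any $d$ of its coordinates are independent and uniform. Distinct codewords agree in fewer than $d$ coordinates.

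For $y\in[q]^d$ and $x\in[b]^g$, the *legal* action $A(y,x)$ is the plain action that offers

- symbol $y_j$ to outer gate $j$;
- symbol $x_i$, with offset $(k_i(y)-1)b$, to inner gate $i$;
- level $1$ to the prize network;
- level $s_{ij}(y)$ to auxiliary network $(i,j)$.

A plain action is legal if and only if it satisfies a list of at most $C$ constraints, each on at most three prices. These say that every gate, the prize network, and every auxiliary network has prices of the stated form, and that
$$s_{i1}=y_1,\qquad s_{ij}=s_{i,j-1}+y_ji^{j-1},\qquad k_i=s_{id}.$$
Here $y_j$ and $k_i$ are read from the first price of the corresponding gate.

Call the inner state $[1,b]$ *open* and the state $[b+1,0]$ *shut*. Let $\beta$ be the law of the state obtained by drawing $\xi\in[b]$ uniformly and then choosing uniformly from the list
$$\text{open},\quad\text{shut},\quad[1,\xi-1],\quad[\xi,\xi],\quad[\xi+1,b],\quad[\xi,0],\quad[\xi+1,0].$$
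Under $\beta$, the impression passes with probability $2/7$ for every symbol.

Define a distribution $\nu$ of valuations as follows. Draw $y$ uniformly and put outer gate $j$ in state $[y_j,y_j]$. Give the inner gates independent states from $\beta$, with offsets $(k_i(y)-1)b$. The prize network has level $0$ or $1$ with equal probability. The auxiliary networks have level $0$.

Consider a legal action under $\nu$. Outer gate $j$ is reached with probability $q^{1-j}$, and $y_j$ is then still uniform. Inner gate $i$ is reached with probability $q^{-d}(2/7)^{i-1}$. It then has the same offset as its prices, and its state has law $\beta$. The prize network is reached with a fixed probability.

So the expected revenue collected at each gate, or at the prize network, is a function of its own prices alone, with values in $[0,1]$. Extend these functions by zero to all other menu prices, and let $H_0$ be their sum. Apply Lemma 3 to
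$$H=-H_0-2\cdot(\text{number of violated constraints}),$$
and define
$$\mu=(1-\Delta)\mu_0+\Delta\kappa+\Delta\nu,\qquad\Delta=cm^{-3}.$$
For small enough $c$, this is a distribution with $\mu\ge\mu_0/2+\Delta\nu$.

Under $\mu$, every legal action earns exactly $f^*=(1-\Delta)/8$. Every other plain action earns at most $f^*-\Delta$, because $f(A,\nu)+H(A)\le1-2$. By Lemma 2(a), actions that are not plain also earn at most $f^*-\Delta$.

### D.3 Hiding a Bonus

**Lemma 4.** *For each $\theta=(y,x)$, there is a signed measure $\psi_\theta$ of total mass zero with the following properties.*

*(a) $\|\psi_\theta\|_1\le C$ and $\psi_\theta\ge-Cm^d\nu$.*

*(b) For every action $A$, we have $\psi_\theta^A=0$ for all but a $Cq^{-d}$ fraction of $\theta$.*

*(c) $\psi_\theta^A=0$ for every legal $A\ne A(\theta)$, and $f(A(\theta),\psi_\theta)\ge1/2$.*

*Proof.* Fix the outer states, the inner offsets and the auxiliary levels as in $\nu$ given $y$. We define a signed measure on the remaining coordinates, which are the inner states and the prize level. We identify a state with the unit mass on it.

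*Step 1: hiding $x$ from legal actions.* Let $P_{g+1}=\langle1\rangle$ and $N_{g+1}=\langle0\rangle$. For $i=g,\dots,1$, define nonnegative measures on inner gates $i,\dots,g$ and the prize network by
$$P_i=[x_i,x_i]\otimes P_{i+1}+\big([1,x_i-1]+[x_i+1,b]\big)\otimes N_{i+1},$$
$$N_i=\text{open}\otimes N_{i+1}+3^{g-i}\big([x_i,0]+[x_i+1,0]\big)\otimes\text{shut}^{\otimes(g-i)}\otimes\langle0\rangle.$$
By induction, both have mass $3^{g-i+1}$.

Offer any symbol $x_i'$ to gate $i$. In both measures, the left endpoints are $1$, $x_i$ and $x_i+1$, with mass $3^{g-i}$ each. So the first network of the gate buys the same mass under both. In both measures, mass $3^{g-i}$ passes the gate. So the second network also buys the same mass.

What passes under $N_i$ is $N_{i+1}$. What passes under $P_i$ is $P_{i+1}$ if $x_i'=x_i$, and $N_{i+1}$ otherwise.

Let $\phi=P_1-N_1$. It follows that the feedback of $A(y,x')$ under $\phi$ is the zero measure if $x'\ne x$. If $x'=x$, it has mass $+1$ on the prize network, mass $-1$ on $\infty$, and no other mass.

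*Step 2: removing small marginals.* For $I\subseteq[g]$, let the subscript $I$ denote the image of a measure under the map that shuts every inner gate outside $I$. This map keeps the prize level. Define
$$\psi=\phi-\sum_{|J|<d}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\phi_I,$$
and let $\psi_\theta$ be the corresponding measure on valuation vectors.

Let $|J_0|<d$. Since $(\phi_I)_{J_0}=\phi_{I\cap J_0}$, the image of the inner sum vanishes unless $J\subseteq J_0$. By Möbius inversion, the remaining terms add up to $\phi_{J_0}$. Hence
$$\psi_{J_0}=0\quad\text{whenever }|J_0|<d.\tag{6}$$
In particular, $\psi$ has total mass zero.

*Proof of (a).* The bound on $\|\psi_\theta\|_1$ follows from $\|\phi\|_1\le2\cdot3^g$. Every negative atom of $\psi$ is an atom of $N_1$, or of some $\phi_I$ with $|I|<d$. All its inner states are in the support of $\beta$, and at most $d$ of them are neither open nor shut. So its mass under $\nu$ is at least $\frac12q^{-d}7^{-g}b^{-d}\ge cm^{-d}$.

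*Proof of (b).* Say that $A$ *touches* inner gate $i$ if one of its two prices there has a level in $((k_i(y)-1)b,\ k_i(y)b]$. The valuation levels of that gate lie in $[(k_i(y)-1)b,\ k_i(y)b]$. So the responses of an untouched gate do not depend on its state.

By (6), $\psi_\theta^A=0$ unless $A$ touches at least $d$ gates. For fixed $A$ and uniform $y$, this happens with probability at most $\binom gd(2/q)^d$.

*Proof of (c).* If $y'\ne y$, then $A(y',x')$ touches fewer than $d$ gates, and the argument for (b) applies.

Now consider $A(y,x')$. For $I\ne[g]$, the feedback under $\phi_I$ is the zero measure. Indeed, before the first gate outside $I$, it agrees with the feedback under $\phi$, which vanishes there. So the signed mass that reaches this gate is zero, and the first network of the gate buys all of it.

Hence $\psi$ and $\phi$ give the same feedback, and Step 1 applies. The price of the prize network is at least $1/2$. ∎

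### D.4 The Regret

Let $\varepsilon=c\Delta m^{-d}$ and $\mu_\theta=\mu+\varepsilon\psi_\theta$. For small enough $c$, Lemma 4(a) shows that $\mu_\theta$ is a distribution with $\mu_\theta\ge\mu_0/2$.

Under $\mu_\theta$, action $A(\theta)$ earns at least $f^*+\varepsilon/2$. The other legal actions earn $f^*$. All remaining actions earn at most $f^*-\Delta+C\varepsilon\le f^*$.

Fix an algorithm. If its regret under $\mu$ is at least $n\varepsilon$, there is nothing more to show. Otherwise, under $\mu$, it plays at most $n\varepsilon/\Delta\le Cnm^{-d}$ illegal actions in expectation.

By Lemma 2(b), $\mathrm{KL}(\mu^A\|\mu_\theta^A)\le C\varepsilon^2$ for every $A$. This divergence is zero when $\psi_\theta^A=0$. Average the divergence between the $n$-step transcripts under $\mu$ and $\mu_\theta$ over uniform $\theta$. By the chain rule, Lemma 4 and (5), the average is at most
$$C\varepsilon^2\big(nq^{-d}b^{-g}+nm^{-d}q^{-d}\big)\le Cm^{-2d-6}\,m^{4d+5}\,m^{-d}q^{-d}=C\,\frac{b^{d-1}}q\le\frac Cb.$$
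By Pinsker's and Jensen's inequalities, the expected number of plays of $A(\theta)$ under $\mu_\theta$, averaged over $\theta$, is at most
$$nq^{-d}b^{-g}+n\sqrt{C/b}\le n/2.$$
So the regret under some $\mu_\theta$ is at least $n\varepsilon/4$.

In both cases, the regret is at least $cnm^{-d-3}\ge cn^{(3d+2)/(4d+5)}$. ∎

## Appendix E: Proof of Theorem 5

Let $K'\ge0.99K$ be the largest even integer that is at most $K$. We use $K'$ networks. Let $w=K/\log n\in[100,n]$, and let $k$ be the smallest even integer that is at least $12\log n/\log w$. Then $k\le14\log n/\log w$ and $K'/(2k)\ge\sqrt w$. Therefore,
$$\delta:=(2k/K')^{k/2}\le w^{-k/4}\le n^{-3}.$$

**Instances.** Draw $\sigma\in\{\pm1\}^{K'}$ uniformly, subject to $\sigma_{a+K'/2}=-\sigma_a$ for $a\le K'/2$. For $T\in[K']^k$, let $\chi_\sigma(T)=\prod_i\sigma_{T_i}$. This has mean zero for uniform $T$.

Under $\mu_\sigma$, the tuple $T$ has density $1-\chi_\sigma/2$ with respect to the uniform law, and $z$ is independent and uniform on $\{\frac12,1\}$. The networks that appear in $T$ have valuation $z$, and the others have valuation $0$. Define $\mu_0$ in the same way with uniform $T$.

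**Revenue.** Given an action, set $x_a=1$ if $p_a>\frac12$, and $x_a=-1$ otherwise. When $z=1$, the revenue is at most $1$, and it is at most $\frac12$ if $x=-1$ on all of $T$. When $z=\frac12$, the revenue is at most $\frac12$, and it is zero if $x=1$ on all of $T$. So
$$f(A,\mu_\sigma)\le\tfrac34-\tfrac14\Pr(x\text{ is constant on }T),$$
with equality for prices in $\{\frac12,1\}$ in descending order.

Let $\alpha$ be the fraction of networks with $x_a=1$, and let $\rho=\langle x,\sigma\rangle/K'$. Since $\sigma$ is balanced and $k$ is even,
$$\Pr(x\text{ is constant on }T)=\alpha^k+(1-\alpha)^k-(\rho/2)^k\ge2^{-k}(2-\rho^2).$$
At $x=\sigma$, this probability is $2^{-k}$. So the regret of the action is at least $2^{-k-2}(1-\rho^2)$. For every fixed $x$, we have $\mathbb E_\sigma\rho^2\le2/K'$.

**Information.** Write $\mathbb E_0$ and $\Pr_0$ for uniform $(T,z)$. Let $E$ be an event determined by $(T,z)$, and let primes on $T$ and $\sigma$ denote independent copies. Expanding the square and applying Cauchy–Schwarz gives
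$$\mathbb E_\sigma\big(\mathbb E_0[\chi_\sigma\mathbb 1_E]\big)^2\le\Pr\nolimits_0(E)\Big(\mathbb E_{T,T'}\big(\mathbb E_\sigma\chi_\sigma(T)\chi_\sigma(T')\big)^2\Big)^{1/2}=\Pr\nolimits_0(E)\Big(\mathbb E_{\sigma,\sigma'}\big(\langle\sigma,\sigma'\rangle/K'\big)^{2k}\Big)^{1/2}.$$
The variable $\langle\sigma,\sigma'\rangle/K'$ is an average of $K'/2$ independent signs. Its $2k$-th moment is at most $(2k-1)!!\,(2/K')^k\le\delta^2$. So the left side is at most $\delta\Pr_0(E)$.

The feedback of an action $A$ partitions the pairs $(T,z)$ into at most $K'+1$ events. Each has probability at least $\Pr_0(E)/2$ under $\mu_\sigma$. The bound $\mathrm{KL}\le\chi^2$ now gives
$$\mathbb E_\sigma\mathrm{KL}(\mu_0^A\|\mu_\sigma^A)\le\sum_E\frac{\mathbb E_\sigma(\mathbb E_0[\chi_\sigma\mathbb 1_E])^2}{2\Pr_0(E)}\le K'\delta.$$
By the chain rule, the average divergence between the $n$-step transcripts is at most $nK'\delta\le1/n\le1/8$. So their average total variation distance is at most $1/4$.

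Under $\mu_0$, the actions are independent of $\sigma$. Hence the regret under $\mu_\sigma$, averaged over $\sigma$, is at least
$$n2^{-k-2}\Big(1-\frac2{K'}-\frac14\Big)\ge\frac{n2^{-k}}8\ge\frac18\,n^{1-10/\log w}.\qquad∎$$
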